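# Nested Gap Reduction and the Sampling Complexity of Multi-Stage Stochastic Programming with Noisy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Accelerated bundle-level methods are uniformly optimal when the objective can be evaluated exactly. We study the corresponding question for multi-stage stochastic programs whose expectations must be sampled. Consider a fixed number $K$ of random stages and an arbitrary data process that can be simulated given its past. Each decision lies in a convex subset of a ball of radius $R$ in $\mathbb R^n$, and the cost is convex and $L$-Lipschitz in the decisions. Suppose that the linear cost of stage $t$ contains a bounded independent noise with a density of scale $\sigma_t$. We give a method that finds an $\varepsilon$-optimal first-stage decision with

$$\min\Big\{\Big(\frac{LR}{\varepsilon}\Big)^2,\ \frac{LR}{\varepsilon}\prod_{t=1}^K\frac{L}{\sigma_t}\Big\}$$

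samples and cost evaluations, up to logarithms and a factor $n^{O(K)}$. The count is an average over the noise, including that of the first stage. For fixed positive noise levels, the exponent of $1/\varepsilon$ is therefore one for every $K$, without smoothness or strong convexity. The method does not know the $\sigma_t$. A lower bound shows that, for small noise levels and tolerances, the dependence on $\varepsilon$ and on every $\sigma_t$ is optimal up to logarithms.

**Keywords:** stochastic programming; gap reduction procedure; multilevel Monte Carlo; smoothed analysis; complexity analysis

## 1. Introduction

Plans in telecommunication, energy and finance are made before their data are known. A standard example is network planning with random demand [2], with which Tang, He and Wang [1] introduce two-stage stochastic programming. A provider installs link capacities, observes the demand, and then routes as many requests as possible. If the capacities are revised periodically, the problem has several stages. The demands may then be discrete and correlated over time, while the price of capacity fluctuates from one period to the next. We show that such price fluctuations reduce the complexity of the problem.

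The general model has decisions $x_t\in X_t\subset\mathbb R^n$, a data process $\xi=(\xi_1,\dots,\xi_K)$, and cost noises $c_t\in\mathbb R^n$. They occur in the order

$$c_1,\ x_1,\ (\xi_1,c_2),\ x_2,\ \dots,\ (\xi_{K-1},c_K),\ x_K,\ \xi_K .$$

Each decision may depend on what precedes it, and the objective is

$$\min\ \mathbb E\Big[F(x_1,\dots,x_K,\xi)+\sum_{t=1}^K\langle c_t,x_t\rangle\Big].\tag{1}$$

Nominal costs and the final recourse are included in $F$, so $K=1$ is a two-stage program. Starting from $V_K=F$, the dynamic programming equations are

$$\begin{aligned}
f_t(x_{\le t};\xi_{<t})&=\mathbb E\big[V_t(x_{\le t};\xi_{\le t},c_{t+1})\mid \xi_{<t}\big],\\
V_{t-1}(x_{<t};\xi_{<t},c_t)&=\min_{x\in X_t}\{f_t(x_{<t},x;\xi_{<t})+\langle c_t,x\rangle\},
\end{aligned}\tag{2}$$

where $c_{K+1}$ is absent. Given $c_1$, a first-stage decision is *$\varepsilon$-optimal* if it minimizes $f_1+\langle c_1,\cdot\rangle$ over $X_1$ to within $\varepsilon$. We write $\mathbb B$ for the Euclidean unit ball.

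**Assumption 1.** The sets $X_t\subset R\mathbb B$ are known, nonempty, compact and convex. The function $F$ is measurable, $F(0,\xi)$ is integrable, and $F(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^{nK}$.

**Assumption 2.** The vectors $c_t$ are independent of one another and of $\xi$, and $\|c_t\|\le L$. There are numbers $\sigma_t\ge0$ such that

$$\sigma_t\,\big|\mathbb E\operatorname{div}Z(c_t)\big|\le\max_{\|c\|\le L}\|Z(c)\|\tag{3}$$

for every vector field $Z$ that is smooth near $L\mathbb B$.

Condition (3) holds if $c_t$ has a density of total variation at most $1/\sigma_t$. For example, the uniform law on a ball of radius $r$ has $\sigma_t=r/n$. The value $\sigma_t=0$ imposes no condition and covers a stage without noise. No assumption is made on the law of $\xi$.

One *unit of cost* is either one evaluation of $F$, or one draw of $(\xi_t,c_{t+1})$ given a history $\xi_{<t}$.

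The bundle-level method [3], its accelerated versions [4], and their modifications with one subproblem per iteration [1] count exact evaluations of the objective. The accelerated versions attain the optimal count on a whole scale of problem classes without knowing the class. In stochastic programming, however, much of the work lies in approximating the expectation. Scenario trees need on the order of $\varepsilon^{-2K}$ scenarios [5,6]. For $K=2$, dynamic stochastic approximation needs $O(\varepsilon^{-4})$ samples, or $O(\varepsilon^{-2})$ under strong convexity, and its exponent grows with $K$ [7]. Multilevel estimators handle repeatedly nested expectations with about $\varepsilon^{-2}$ samples [8,9], but they do not treat continuous decisions at the intermediate stages in general. Recent work on dual dynamic programming [10,11] bounds iterations of cutting-plane schemes. We know of no published bound below $\varepsilon^{-2}$ for general nonsmooth multi-stage programs with noisy costs.

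Our results are as follows. First, we prove a regularity property of randomly tilted convex functions, and show that it controls curvature through the minimization in (2). Second, we build the nested gap reduction (NGR) method and prove the bound stated in the abstract (Theorem 1). The first term of that bound is of the kind familiar from multilevel estimation, and the second is the main contribution. Third, we prove that both terms are necessary (Theorem 2). In particular, a single stage without noise restores the worst-case exponent two.

Section 2 reviews related work and fixes notation. Section 3 presents the gap reduction procedure and the regularity results. Section 4 presents the NGR method and its complexity analysis. Section 5 treats stochastic linear programs and the lower bound, and Section 6 concludes.

## 2. Related Work

### 2.1. Gap Reduction Procedures

The procedures in [1,4] shrink a localizer until they certify progress. Their certificates are valid for every convex function, and regularity affects only the running time. We follow the same principle. Because only approximate differences of function values will be available, we use an ellipsoid as the localizer. Cuts are constructed from function values, following Nemirovsky and Yudin [12].

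### 2.2. Multilevel Sampling and Random Costs

Our sampling procedure combines multilevel Monte Carlo [13], adaptive inner sampling as in [14], and a pilot estimate of the variance as in [15]. Averaging the running time over perturbed data is the viewpoint of smoothed analysis [16].

Proposition 1 uses several known ideas. Integration by parts bounds the expected Hessian of a perturbed conjugate function, as in [17]. Log-Laplace transforms smooth a convex function according to its local shape, as for the entropic barrier [18]. The two estimates in (10) are versions of estimates in [19,20]. Proposition 2 adapts Zygmund's dyadic argument for second differences [21]. The lower bound uses broadcasting on trees [22].

### 2.3. Notation

We scale the problem so that $L=R=1$, except in the statement of Theorem 1 and in Section 5. Only differences of values matter, so we may assume $F(0,\xi)=0$. All functions in (2) are then finite, convex and $1$-Lipschitz in the decisions.

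The letter $C$ denotes constants that depend only on $K$. Given a tolerance $\varepsilon\in(0,1]$ and a failure probability $\beta\in(0,1)$, fix an integer $\lambda$ that exceeds these constants and satisfies

$$(n\lambda)^{31(K+1)}\le\tfrac12\beta\varepsilon^2e^{\lambda}.\tag{4}$$

One can take $\lambda=O_K(\log(en/(\varepsilon\beta)))$. Every tolerance passed to a procedure will be at least $e^{-\lambda}$, as verified in Section 4.

For a convex Lipschitz function $w$, define the *curvature sum*

$$S(w;y,v):=\|v\|^2+\sum_{k\ge0}4^{-k}\big[w(y+2^kv)+w(y-2^kv)-2w(y)\big].\tag{5}$$

Its terms are nonnegative, and

$$S(w;y,2^jv)\le4^jS(w;y,v)\quad(j\ge0),\qquad S(\mathbb Ew;y,v)=\mathbb E\,S(w;y,v).\tag{6}$$

A *$\tau$-comparison* of $w$ between $y$ and $y+v$ is a number within $\tau$ of $w(y+v)-w(y)$. We will compute one at a cost proportional to $(S+\tau)/\tau^2$.

## 3. The Gap Reduction Procedure and Its Behavior under Noisy Costs

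Let $X\subset\mathbb B$ be nonempty, compact and convex. Let $w$ be convex and $1$-Lipschitz on $\mathbb R^n$, and let $\|c\|\le1$. Define the gap

$$\Delta(x):=w(x)+\langle c,x\rangle+4\operatorname{dist}(x,X)-\min_X\,(w+\langle c,\cdot\rangle).\tag{7}$$

This function is convex and $6$-Lipschitz, and $\Delta\ge2\operatorname{dist}(\cdot,X)$. Projection onto $X$ does not increase it. Comparisons of $w$ give comparisons of $\Delta$.

**The gap reduction procedure:** $x=\mathcal G(w,c,s)$, where $0<s\le1$.

**Step 0: (Initialization)** Put $r=1/(4n)$, $\theta=1/(12n^{3/2})$, $\gamma=\theta^2/4$ and $\eta=s/(8n^{3/2})$. The localizer $o+A\mathbb B$ is initially $2\mathbb B$. Write $D(z)=\Delta(o+rAz)-\Delta(o)$.

For a finite set $P$ of unit vectors, the operation $\mathrm{Max}(P)$ estimates every $D(z)$, $z\in P$, to within $\tau=1,\frac12,\frac14,\dots$. It stops when the largest estimate $\mu$ satisfies $\tau\le\gamma\max\{\mu,\eta\}$, and returns $\mu$ with the corresponding $z$.

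**Step 1: (Keep test points bounded)** If $o+rA\mathbb B$ contains a point $p\notin2\mathbb B$, put $z=A^Tp/\|A^Tp\|$ and go to Step 4.

**Step 2: (Stopping test)** Put $(\mu,z)=\mathrm{Max}(\{\pm e_1,\dots,\pm e_n\})$, where the $e_i$ are the coordinate vectors. If $\mu<\eta$, return the projection of $o$ onto $X$.

**Step 3: (Find a cut)** Complete $z$ to an orthonormal basis $z,u_1,\dots,u_{n-1}$. Let $P$ consist of $z$ and the vectors $(z\pm\theta u_j)/\sqrt{1+\theta^2}$, and put $(\mu',z')=\mathrm{Max}(P)$. If $\mu'\ge(1+\theta^2)\mu$, replace $(\mu,z)$ by $(\mu',z')$ and repeat Step 3.

**Step 4: (Update localizer)** Replace the localizer by the smallest ellipsoid containing $\{o+Au:u\in\mathbb B,\ \langle z,u\rangle\le1/(2n)\}$. Return to Step 1.

The essential feature is that accurate comparisons are requested only between nearly optimal points. The following lemma is proved in Appendix A.

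**Lemma 1.** *If all comparisons are correct, then the following statements hold.*

a. *The procedure returns $x\in X$ with $\Delta(x)\le s$ after at most $Cn^6\lambda^3$ comparisons.*

b. *Each comparison has a tolerance $\tau\in[s/(Cn^5),1]$. Its two points lie in $2\mathbb B$ and have gaps at most $Cn^5\tau$.*

Two nearly optimal points can still have a large curvature sum, because the line through them may meet a sharp kink just beyond them. The next proposition shows that a random cost makes this unlikely, for all lines and scales at once.

**Proposition 1.** *Given $w$ and $X$, there is a function $\Lambda(c)\ge1$ with the following properties. If $h\ge e^{-\lambda}$ and $\Delta(x),\Delta(x')\le h$, then for every real $\alpha$,*

$$\Delta\big(x+\alpha(x'-x)\big)\le\Lambda(c)\max\{1,\alpha^2\}\,h,\qquad\min\{\|x-x'\|,4\}^2\le\Lambda(c)\,h.\tag{8}$$

*If $c$ is random and satisfies (3) with $\sigma>0$, then $\mathbb E\Lambda(c)\le Cn^4\lambda^4/\sigma$.*

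**Proof.** Put $p=-c$ and $\varphi=w-w(0)+4\operatorname{dist}(\cdot,X)$, and let $\Psi$ be the convex conjugate of $\varphi$. Then $\Delta=\varphi-\langle p,\cdot\rangle+\Psi(p)$. Since $3\|x\|-4\le\varphi(x)\le5\|x\|+4$, we have $\operatorname{dom}\Psi\subset5\mathbb B$ and $\Psi\le4$ on $\mathbb B$.

For powers of two $h\le H$ in $[e^{-\lambda},1]$, define

$$\Psi_h(p)=h\log\int e^{(\langle p,x\rangle-\varphi(x))/h}dx,\qquad\varphi_H(x)=H\log\int e^{(\langle q,x\rangle-\Psi(q))/H}dq .$$

These functions are smooth and convex, the first for $\|p\|<3$, and $\|\nabla\varphi_H\|\le5$. We claim that

$$|\Psi_h(p)-\Psi(p)|\le Cn\lambda h\quad(\|p\|\le1),\qquad|\varphi_H(x)-\varphi(x)|\le Cn\lambda H\quad(\|x\|\le3n).\tag{9}$$

Each difference has the form $a\log\int e^{-u/a}$, where $a\in\{h,H\}$ and $u$ is convex with minimum zero. In the first case $u=\Delta\ge2\|\cdot\|-2$. In the second, $u=\Psi-\langle\cdot,x\rangle+\varphi(x)$ has domain in $5\mathbb B$. In both cases the integral is at most $(Cn)^n$, and $u\le26n$ on $\mathbb B$. Shrinking $\mathbb B$ toward a minimizer of $u$ by the factor $a/(26n)$ bounds the integral below by $e^{-1}(a/26n)^n\operatorname{vol}\mathbb B$. This proves (9).

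Let $\mathbf x$ have density proportional to $e^{-\Delta/h}$. Its mean is $m=\nabla\Psi_h(p)$ and its covariance is $h\Sigma$, where $\Sigma=\nabla^2\Psi_h(p)$. We have

$$\Delta(m)\le nh,\qquad\{\Delta\le h\}\subset m+(n+2)\sqrt h\,\Sigma^{1/2}\mathbb B.\tag{10}$$

Indeed, for any polynomial $G$ and point $z$, integration by parts gives

$$h^{-1}\mathbb E\big[G\,\langle\nabla\Delta(\mathbf x),\mathbf x-z\rangle\big]=n\,\mathbb EG+\mathbb E\langle\nabla G,\mathbf x-z\rangle .$$

Take $G=1$ and let $z$ minimize $\Delta$. Convexity gives $\Delta(m)\le\mathbb E\Delta(\mathbf x)\le nh$, and hence $\|m\|\le2n$. Next let $\Delta(z)\le h$, so that $\langle\nabla\Delta(\mathbf x),\mathbf x-z\rangle\ge-h$. For a vector $a\ne0$, take $G=(\langle a,\mathbf x-m\rangle+b)^2$ with $b=(h\,a^T\Sigma a)^{1/2}$. The identity gives

$$-2b^2\le2nb^2+2b^2-2b\langle a,z-m\rangle .$$

Thus $\langle a,z-m\rangle\le(n+2)b$, which proves (10).

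Now regard $m$ and $\Sigma$ as functions of $p$, and put

$$d=\nabla\varphi_H(m)-p,\qquad g=\varphi_H(m)+\Psi_h(p)-\langle p,m\rangle .$$

Differentiation gives

$$\nabla g=\Sigma d,\qquad\operatorname{div}d=\operatorname{tr}(\nabla^2\varphi_H(m)\Sigma)-n .$$

For $\|p\|\le1$ we have $\|d\|\le6$, and (9)–(10) give $|g|\le Cn\lambda H$. Applying (3) to the fields $p$, $m$ and $\nabla\varphi_H(m)$ yields

$$n\le1/\sigma,\qquad\mathbb E\operatorname{tr}\Sigma\le2n/\sigma,\qquad\mathbb E\operatorname{tr}(\nabla^2\varphi_H(m)\Sigma)\le5/\sigma .$$

The last trace is nonnegative, so $\mathbb E|\operatorname{div}d|\le6/\sigma$. Applying (3) to $gd$ then yields

$$\mathbb E\,d^T\Sigma d=\mathbb E\operatorname{div}(gd)-\mathbb E[g\operatorname{div}d]\le Cn\lambda H/\sigma .$$

Summing over the $O(\lambda^2)$ pairs $h\le H$, define

$$Y=1+\sum_{h\le H}\Big(\operatorname{tr}\Sigma+\operatorname{tr}(\nabla^2\varphi_H(m)\Sigma)+\frac{d^T\Sigma d}{H}\Big),\qquad\Lambda=Cn^3\lambda Y .$$

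The required bound on $\mathbb E\Lambda$ follows. This formula also shows that $\Lambda$ depends measurably on any parameters of $w$.

It remains to prove (8). If $h>1$, then $\|x\|,\|x'\|\le2h$, and (8) follows from Lipschitz continuity. Otherwise, round $h$ up to a power of two. Put

$$u=x+\alpha(x'-x)-m,\qquad\rho^2=81n^2\max\{1,\alpha^2\}\,hY .$$

By (10), $u\in\rho Y^{-1/2}\Sigma^{1/2}\mathbb B$. Hence, for every power of two $H\in[h,1]$,

$$\|u\|\le\rho,\qquad u^T\nabla^2\varphi_H(m)u\le\rho^2,\qquad\langle d,u\rangle^2\le\rho^2H .$$

The first inequality, with $\alpha=0$ and $\alpha=1$, proves the second part of (8). If $\rho>1/4$, it also gives $\Delta(m+u)\le nh+6\rho\le C\rho^2$.

If $\rho\le1/4$, let $H$ be the least power of two with $H\ge16\rho^2$. Then

$$\varphi_H(m+u)-\varphi_H(m)-\langle\nabla\varphi_H(m),u\rangle=H\log\mathbb Ee^{\zeta},$$

where $\zeta=\langle q-\mathbb Eq,u\rangle/H$ and $q$ has density proportional to $e^{(\langle q,m\rangle-\Psi(q))/H}$. The variable $\zeta$ is centered and log-concave, with variance $u^T\nabla^2\varphi_H(m)u/H\le1/16$.

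A real log-concave variable with second moment at most one exceeds $t>1$ in absolute value with probability at most $e^{1-t}$ [23, Lemma 5.7]. Applying this to $4\zeta$ gives $\mathbb Ee^\zeta\le e$. By (9) and (10),

$$\Delta(m+u)\le\Delta(m)+\langle d,u\rangle+H+Cn\lambda H\le Cn\lambda\rho^2 .$$

This proves (8). □

The next proposition bounds the curvature sum before a minimization by the curvature sum after it.

**Proposition 2.** *Let $f(y,x)$ be convex and $1$-Lipschitz, and put $V(y)=\min_{x\in X}\{f(y,x)+\langle c,x\rangle\}$. Fix $y$, and let $\Delta$ and $\Lambda$ belong to $w=f(y,\cdot)$.*

a. *If $h\ge e^{-\lambda}$ and $x,x'\in2\mathbb B$ have gaps at most $h$, then*
$$S\big(f;(y,x),(0,x'-x)\big)\le C\lambda\Lambda h.$$

b. *Let $s\ge e^{-\lambda}$ and $\|v\|\le4K$. If $x,x'\in X$ are $s$-optimal in the problems defining $V(y)$ and $V(y+v)$, respectively, then*
$$S\big(f;(y,x),(v,x'-x)\big)\le C\lambda^3\Lambda\,\big(S(V;y,v)+s\big).$$

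**Proof.** In both parts, Lipschitz continuity bounds the total of the terms $k>2\lambda$ in (5) by $Ce^{-\lambda}$.

(a) Second differences of $f(y,\cdot)$ are at most those of the nonnegative function $\Delta$. By (8), each remaining term of (5) is at most $2\Lambda h$.

(b) Put $h=S(V;y,v)+s$. Translate the $x$-space so that $0$ minimizes $\Delta$. Then $X\subset2\mathbb B$. Choose $g\in\partial V(y)$ and define

$$W(u,z)=f(y+u,z)+\langle c,z\rangle+4\operatorname{dist}(z,X)-V(y)-\langle g,u\rangle .$$

This function is convex and nonnegative, and $W(0,\cdot)=\Delta$.

Let $v_j=(-2)^jv$. Put $z_0=x'$, and for $j\ge1$ let $z_j\in X$ minimize $W(v_j,\cdot)$. The quantity $V(y+v_j)-V(y)-\langle g,v_j\rangle$ is at most the corresponding second difference of $V$. Therefore $W(v_j,z_j)\le4^jh$ for all $j\ge0$.

Since $2v_j+v_{j+1}=0$, the points $u_j=(2z_j+z_{j+1})/3$ satisfy $\Delta(u_j)\le2\cdot4^jh$. For every $i\ge1$, telescoping gives

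$$x'=(-2)^{-i}z_i+\frac32\sum_{j<i}(-2)^{-j}u_j.\tag{11}$$

By (8), $\|u_j\|\le2^j\sqrt{2\Lambda h}$ and $\|x\|\le\sqrt{\Lambda h}$. Taking $i=\lambda$ in (11), and using $\|v\|^2\le h$, we obtain

$$\|(v,x'-x)\|^2\le C\lambda^2\Lambda h .$$

Now let $\alpha=\pm2^k$. Choose $i\in\{k+1,k+2\}$ so that $\vartheta=\alpha(-2)^{-i}$ is $1/2$ or $1/4$. By (11),

$$\big(\alpha v,\ x+\alpha(x'-x)\big)=\vartheta\,(v_i,z_i)+(1-\vartheta)(0,z),$$

where

$$z=\frac1{1-\vartheta}\Big((1-\alpha)x+\frac{3\alpha}2\sum_{j<i}(-2)^{-j}u_j\Big).$$

The point $z$ is the average of $i+1$ vectors. One is a multiple of $x$, with coefficient at most $4(i+1)2^k$ in absolute value. The others are multiples of the $u_j$, with coefficients at most $4(i+1)2^{k-j}$ in absolute value. All these bounds exceed one. Applying (8) with base point $0$, and then convexity, gives $\Delta(z)\le32(i+1)^24^k\Lambda h$. Consequently,

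$$W\big(\alpha v,\ x+\alpha(x'-x)\big)\le C(k+3)^24^k\Lambda h .$$

Second differences of $f$ are at most those of $W$, and $W\ge0$. The $k$th term of the curvature sum is therefore at most $C(k+3)^2\Lambda h$. Summing over $k\le2\lambda$ completes the proof. □

## 4. The Nested Gap Reduction (NGR) Method

The bound in Proposition 2(b) is a product of two dependent random quantities. We control the mean of each factor, but not the mean of their product. The following sampling procedure needs only the two separate means.

Let $\omega$ be a random element and $e(\omega)$ a number with $|e|\le b:=4K$. Suppose that, for each $\omega$ and $s\in(0,b]$, a routine returns a number $\hat e$ within $s$ of $e(\omega)$. Its cost may be random. For $s<b$, let $e^{(s)}$ be the point of $[\hat e-s,\hat e+s]$ closest to zero. Put $e^{(b)}=0$.

A *trial at level $s$* draws $\omega$ and computes $T=e^{(s)}-e^{(2s)}$ for that $\omega$. Let $U\ge1$ be its total cost. A trial *with cap $M$* is interrupted if it requests more than $M$ units. It determines whether $U>M$, and it also determines

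$$Z=T\,\mathbf 1\{M/2<U\le M\}.$$

**The sampling procedure:** $\mathcal M(e,\tau)$

**Step 0: (Initialization)** If $\tau\ge b$, return zero. Otherwise put $\eta=\tau/\lambda^3$, $s=b/2$ and $M=1$.

**Step 1: (Estimate one cost class)** Run $N_0=\lceil C\lambda s/\eta\rceil$ trials at level $s$ with cap $M$, and let $\hat v$ be the average of $Z^2$. Run $\lceil C\lambda(\hat v+s\eta)/\eta^2\rceil$ new trials with the same level and cap, and record their average of $Z$.

**Step 2: (Test the remaining mass)** Run $N_0$ further such trials. If the interrupted fraction exceeds $2\eta/s$, double $M$ and return to Step 1.

**Step 3: (Loop)** If $s>\tau/4$, halve $s$, put $M=1$, and return to Step 1. Otherwise return the sum of the recorded averages.

Since $e^{(s)}$ lies between zero and $e$ and is within $2s$ of $e$,

$$|T|\le\min\{|e|,4s\}.\tag{12}$$

Call Step 1 *faulty* if its recorded average is more than $\eta$ from $\mathbb EZ$. Call Step 2 *faulty* if it doubles $M$ when $\mathbb P(U>M)\le\eta/s$, or fails to double $M$ when $\mathbb P(U>M)\ge3\eta/s$.

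Each step is faulty with probability at most $e^{-3\lambda}$. For Step 2, this follows from Chernoff's inequality. For Step 1, Chernoff's inequality and (12) give $\mathbb EZ^2\le2\hat v+s\eta$, except with probability $e^{-3\lambda}/2$. Bernstein's inequality then applies to the second sample.

We first analyze *ideal* procedures, in which every faulty average is replaced by $\mathbb EZ$ and every faulty test is reversed. For nested calls, this definition is applied from the innermost call outward. Theorem 1 will compare the actual and ideal executions.

**Proposition 3.** *Suppose that the routine is always correct. For $s\in[\tau/8,b]$, suppose that its expected cost is at most $e^\lambda$, and that its expected cost given $\omega$ is at most*

$$a(\omega)\,\frac{q(\omega)+s}{s^2},\qquad\text{where } a\ge b,\ q\ge|e| .$$

*Then the ideal procedure $\mathcal M(e,\tau)$ returns a number within $\tau$ of $\mathbb Ee$. Its expected cost is at most*

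$$C\lambda^9\,\bar a\,\frac{\bar q+\tau}{\tau^2},\qquad\text{where }\bar a=\mathbb Ea,\ \bar q=\mathbb Eq .$$

**Proof.** There are $O(\lambda)$ levels. By Markov's inequality, there are $O(\lambda)$ caps at each level. Each recorded average has error at most $\eta$, and the omitted part of $\mathbb ET$ is at most $12\eta$ per level. These errors total at most $C\lambda^2\eta\le\tau/2$. The sum of the $\mathbb ET$ telescopes to a number within $\tau/2$ of $\mathbb Ee$. This proves the accuracy claim.

Fix a level $s$ and a cap $M$, and put $\mu=\sqrt{\bar a\bar q}$. We have $\mathbb E[U\mid\omega]\le3a(q+s)/s^2$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E[U;\,q\le s]\le6\bar a/s,\qquad\mathbb E[\sqrt U;\,q>s]\le3\mu/s.\tag{13}$$

The expected cost $\kappa$ of a capped trial therefore satisfies

$$\kappa=\mathbb E\min\{U,M\}\le\frac{6\bar a+3\mu\sqrt M}{s}.\tag{14}$$

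From (12) we obtain two bounds on the second moment:

$$\mathbb EZ^2\le4s\bar q,\qquad\mathbb EZ^2\le\sqrt{2/M}\;\mathbb E\big[\min\{q,4s\}^2\sqrt U\big]\le\frac{Cs\mu}{\sqrt M}.$$

The last inequality uses $\min\{q,4s\}^2\sqrt{q+s}\le Cs^2\sqrt q$. Multiply the first term of (14) by the first bound, and the second term by the second bound. This gives

$$\kappa\,\mathbb EZ^2\le C\bar a\bar q.\tag{15}$$

If the ideal procedure reaches the cap $M$, then $\mathbb P(U>M/2)\ge\eta/s$. This also holds for $M=1$. By (13) and Markov's inequality,

$$\eta\le12\bar a/M+5\mu/\sqrt M .$$

Hence $\sqrt M\le C(\sqrt{\bar a/\eta}+\mu/\eta)$, and (14) yields

$$\kappa s/\eta\le C\bar a(\bar q+\eta)/\eta^2.\tag{16}$$

Steps 1 and 2 use at most $C\lambda(\mathbb EZ^2/\eta^2+s/\eta)$ trials in expectation. Each batch is independent of the sample that determines its size. By (15) and (16), the two steps cost at most $C\lambda\bar a(\bar q+\eta)/\eta^2$ in expectation. Summing over the $O(\lambda^2)$ pairs $(s,M)$ proves the result. □

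We now construct comparisons of the functions $f_t$, for $t=K,K-1,\dots,1$. The history $\xi_{<t}$ is fixed and omitted from the notation. The inputs satisfy $y,v\in\mathbb R^{nt}$, $\|v\|\le4t$ and $\tau\le1$.

**The comparison procedure:** $\mathcal C_t(y,v,\tau)$

**Step 0: (Initialization)** If $\|v\|\le\tau$, return zero. Otherwise let $J\ge0$ be the least integer with $2^J\|v\|\ge1$.

**Step 1: (Split into scales)** For $\omega=(\xi_t,c_{t+1})$, define

$$D_j=V_t(y+2^jv;\omega)-V_t(y;\omega),\qquad e_j=\tfrac12D_{j+1}-D_j\ \ (j<J),\qquad e_J=D_J .$$

**Step 2: (Sample)** For $0\le j\le J$, compute $\hat e_j=\mathcal M(e_j,\tau_j)$, where $\tau_j=2^j\tau/(J+1)$.

When $\mathcal M$ requests $e_j(\omega)$ to within $s$, compute each required $D_i$ to within $s'=\min\{s,1\}/2$. If $t=K$, evaluate $F$ twice. If $t<K$, use $\mathcal C_{t+1}$ for all comparisons in

$$x=\mathcal G\big(f_{t+1}(y,\cdot),c_{t+1},s'/4\big),\qquad x'=\mathcal G\big(f_{t+1}(y+2^iv,\cdot),c_{t+1},s'/4\big),$$

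and estimate $D_i$ by

$$\mathcal C_{t+1}\big((y,x),(2^iv,x'-x),s'/2\big)+\langle c_{t+1},x'-x\rangle .$$

**Step 3: (Combine)** Return $2^{-J}\hat e_J-\sum_{j<J}2^{-j}\hat e_j$.

Step 1 expresses a difference over a short segment through second differences over longer ones. These require less absolute accuracy, and their sizes are controlled by the curvature sum.

**Proposition 4.** *Put $\Gamma=(n\lambda)^{21}$ and $\pi_t=\prod_{u>t}\sigma_u^{-1}$. The ideal procedure $\mathcal C_t(y,v,\tau)$ returns a $\tau$-comparison of $f_t$. Its expected cost is at most*

$$\frac{\Gamma^{K-t+1}}{\tau^2}\,\min\big\{1,\ \pi_t\,(S(f_t;y,v)+\tau)\big\}.\tag{17}$$

*The second term is omitted if $\pi_t=\infty$.*

**Proof.** We use backward induction. We have $J\le2\lambda$ and $\|2^iv\|\le4t$ for $i\le J$, so the recursive calls have admissible directions. By Lemma 1 and the induction hypothesis, each estimate of $D_i$ has error at most $s'$. Moreover,

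$$D_0=2^{-J}e_J-\sum_{j<J}2^{-j}e_j,\qquad\mathbb ED_0=f_t(y+v)-f_t(y).$$

Convexity and Lipschitz continuity give

$$|e_j|\le b,\qquad|e_j|\le q_j:=4^{j+1}S(V_t(\cdot;\omega);y,v).\tag{18}$$

For $j<J$, the second inequality holds because $e_j$ lies between zero and half the second difference at $y$ in direction $2^{j+1}v$. For $j=J$, use $|e_J|\le2^J\|v\|\le4^J\|v\|^2$.

We first prove the bound that is independent of the noise. By Lemma 1 and the first bound in (17) at stage $t+1$, computing $e_j(\omega)$ to within $s$ has expected cost at most

$$Cn^{16}\lambda^3\Gamma^{K-t}/s^2.\tag{19}$$

This also holds for $t=K$. We check below that (19) is at most $e^\lambda$. Apply Proposition 3 with $q=b$ and $a=Cn^{16}\lambda^3\Gamma^{K-t}$. The total error is at most $\sum_j2^{-j}\tau_j=\tau$. Summing the costs over $j$ gives the first bound in (17).

For the second bound, let $t<K$. Let $\Lambda_j(\omega)$ be the sum of the values from Proposition 1 for $w=f_{t+1}(y',\cdot;\xi_{\le t})$ and $c=c_{t+1}$, taken over

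$$y'\in\{y,\ y+2^jv,\ y+2^{j+1}v\}.$$

Given $\xi_{\le t}$, these three functions $w$ do not depend on the freshly drawn $c_{t+1}$. Hence

$$\mathbb E\Lambda_j\le Cn^4\lambda^4/\sigma_{t+1}.\tag{20}$$

Write $A=\Gamma^{K-t}\pi_{t+1}$. Consider a comparison with tolerance $\tau'$ inside a call to $\mathcal G$. By Lemma 1(b) and Proposition 2(a), its curvature sum is at most $Cn^5\lambda\Lambda_j\tau'$. Its expected cost is therefore at most $CAn^5\lambda\Lambda_j/\tau'$. By Lemma 1, the entire call has expected cost at most

$$CAn^{16}\lambda^4\Lambda_j/s.\tag{21}$$

By Proposition 2(b) and (6), the final comparison for $D_i$ has expected cost at most $CA\lambda^3\Lambda_j(q_j+s)/s^2$. Thus Proposition 3 applies with

$$a=CAn^{16}\lambda^4\Lambda_j,\qquad q=q_j .$$

For $t=K$, it applies with $a=C$ and the same $q_j$. In both cases, (6) and (20) give

$$\bar a\le Cn^{20}\lambda^8\Gamma^{K-t}\pi_t,\qquad\bar q=4^{j+1}S(f_t;y,v).$$

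Finally,

$$\sum_{j\le J}\frac{4^{j+1}S(f_t;y,v)+\tau_j}{\tau_j^2}\le C\lambda^3\,\frac{S(f_t;y,v)+\tau}{\tau^2}.$$

Since $Cn^{20}\lambda^{20}\le\Gamma$, the second bound follows. □

**Algorithm 1: The NGR method.**

**Parameters:** A tolerance $\varepsilon$ and a failure probability $\beta$.

**Step 0: (Initialization)** Scale to $L=R=1$, choose $\lambda$ as in Section 2.3, and observe $c_1$.

**Step 1: (Call the gap reduction procedure)** Return $\mathcal G(f_1,c_1,\varepsilon)$, using $\mathcal C_1$ for its comparisons.

**Step 2: (Safeguard)** If Step 1 requests more than $e^\lambda$ units of cost, stop it and return any point of $X_1$.

We can now verify the conventions on tolerances. A passage from $\mathcal C_t$ to $\mathcal C_{t+1}$ divides the tolerance by at most $Cn^5\lambda\le(n\lambda)^5$. Every tolerance passed to a procedure is therefore at least $\varepsilon_0=\varepsilon(n\lambda)^{-5(K+1)}$. By (4),

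$$\Gamma^{K+1}/\varepsilon_0^2\le\tfrac12\beta e^\lambda.\tag{22}$$

In particular, $\varepsilon_0\ge e^{-\lambda}$, and (19) is at most $e^\lambda$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le LR$ and $0<\beta<1$. Put $\ell=\log(enLR/(\varepsilon\beta))$.*

(1) *For every value of $c_1$, the NGR method returns an $\varepsilon$-optimal first-stage decision with probability at least $1-\beta$.*

(2) *Its expected cost, averaged also over $c_1$, is at most*

$$C_K\,(n\ell)^{21(K+1)}\min\Big\{\Big(\frac{LR}{\varepsilon}\Big)^2,\ \frac{LR}{\varepsilon}\prod_{t=1}^K\frac L{\sigma_t}\Big\},\tag{23}$$

*where $C_K$ depends only on $K$. The bound given by the first term also holds for each fixed $c_1$.*

**Proof.** Scale to $L=R=1$. By Lemma 1 and Proposition 4, the ideal execution without the safeguard always returns an $\varepsilon$-optimal decision. For each $c_1$, its expected cost is at most

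$$Cn^{16}\lambda^3\Gamma^K/\varepsilon^2\le\Gamma^{K+1}/\varepsilon^2 .$$

The argument leading to (21) also bounds this cost by $Cn^{16}\lambda^4\Gamma^K\pi_1\Lambda(c_1)/\varepsilon$. By Proposition 1, its average over $c_1$ is at most $\Gamma^{K+1}/(\varepsilon\sigma_1\cdots\sigma_K)$.

Run the actual and ideal executions with the same random numbers. They coincide until the first faulty step. Every execution of Step 1 or Step 2 of $\mathcal M$ makes a draw of its own. Hence at most $e^\lambda$ such steps are started within the first $e^\lambda$ units. The two executions therefore separate within this budget with probability at most $e^{-2\lambda}$.

By (22) and Markov's inequality, the ideal execution exceeds the budget with probability at most $\beta/2$. The failure probability is thus at most $\beta/2+e^{-2\lambda}\le\beta$. The actual expected cost exceeds the ideal one by at most $e^\lambda e^{-2\lambda}\le1$. Substituting $\lambda=O_K(\ell)$ completes the proof. □

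**Remark 1.** The method never uses $\sigma_t$, $\Lambda$ or $S$. These quantities occur only in the bound on its cost.

**Remark 2.** The method also implements a policy. At each stage, apply it to the remaining problem with tolerance $\varepsilon/(2K)$ and failure probability $\varepsilon/(8KLR)$. The earlier decisions are independent of $c_t$, so Theorem 1 applies. The expected loss of the policy is the sum of its expected stagewise gaps in (2), and each gap is at most $4LR$. The policy is therefore $\varepsilon$-optimal for (1).

## 5. Stochastic Linear Programming and the Lower Bound

Consider

$$F(x,\xi)=q_0^Tx_1+\sum_{t=1}^K\min_{y\ge0}\big\{q_t^Ty:\ W_ty=h_t-T_tx_t-U_tx_{t+1}\big\},\qquad U_K=0,$$

where the data of stage $t$ are functions of $\xi_{\le t}$. Suppose that the dual feasible sets are nonempty and uniformly bounded, that $T_t$ and $U_t$ are uniformly bounded, and that the $h_t$ are integrable. Then $F$ satisfies Assumption 1. One evaluation of $F$ solves $K$ linear programs, and $n$ counts only the variables that link consecutive stages.

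Network planning is covered as well. Allowing each link to exceed its capacity at unit cost leaves the recourse value unchanged for nonnegative capacities, and extends it to a convex Lipschitz function on the whole space. Theorem 1 then applies to arbitrary integrable demands, including the discrete demands used in [1], once the capacity prices contain noise as in Assumption 2.

We next show that the minimum in (23) cannot be improved, even with scalar decisions and a known scenario distribution.

**Theorem 2.** *Let $n=1$, $R=1$ and $L=2\sqrt K$. Let $c_t$ be uniform on $[-\sigma_t,\sigma_t]$, where $0\le\sigma_t\le1/12$, and let $0<\varepsilon\le12^{-K}/32$. There is a finite family of problems satisfying Assumptions 1 and 2, with common sets $X_t$ and a common finite distribution of $\xi$, that has the following property.*

*Suppose that an algorithm returns an $\varepsilon$-optimal first-stage decision on every member with probability at least $9/10$, over $c_1$ and its own randomness. Then, on some member, its expected number of evaluations of $F$ is at least*

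$$\frac1{C_K}\min\Big\{\frac1{\varepsilon^2},\ \frac1{\varepsilon\,\sigma_1\cdots\sigma_K}\Big\}.$$

*This holds even if the algorithm chooses the scenarios and each evaluation reveals the entire function $F(\cdot,\xi)$.*

**Proof.** By continuity, we can choose positive numbers $s_t\in[\sigma_t,1/12]$ with

$$s_1\cdots s_K=\max\{\sigma_1\cdots\sigma_K,\ 32\varepsilon\}.$$

Put $r_t=\prod_{u>t}s_u$ and $X_t=[-r_t,r_t]$. Define

$$\beta_1=\sqrt{128\,s_1\varepsilon/r_1}\le2s_1,\qquad\beta_t=6s_t\quad(t\ge2).$$

Let the $\xi_t$ be independent and uniform on $\{1,\dots,N\}$. Assign a hidden sign $b(\xi_{\le t})$ to each node of the scenario tree. The root sign is uniform. Independently, each node of depth $t$ agrees with its parent with probability $(1+\beta_t)/2$.

Call the assignment *good* if, for every $t$ and every node of depth $t-1$, the sign of the node times the average sign of its children lies in $[\beta_t/2,3\beta_t/2]$. By Hoeffding's inequality and a union bound, the assignment is good with probability at least $0.99$ when $N$ is large.

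The family consists of the functions

$$F(x,\xi)=u(x_1)+\sum_{t=2}^K|x_{t-1}-s_tx_t|+b(\xi)\,x_K\tag{24}$$

for good assignments. Here $u(x)=2s_1x^2/r_1$ on $X_1$, and $u$ is continued along its tangents outside $X_1$. Each such $F$ is convex and $2\sqrt K$-Lipschitz.

We first determine the optimal decisions by backward induction. Suppose that, for feasible decisions, the terms of $V_t$ involving $x_t$ are

$$|x_{t-1}-s_tx_t|+b(\xi_{\le t})x_t,$$

as they are for $t=K\ge2$. Averaging over $\xi_t$ gives a linear coefficient with sign $b(\xi_{<t})$ and magnitude at least $3s_t$. This exceeds $|c_t|+s_t$, so the optimal decision is $x_t=-b(\xi_{<t})r_t$. Since $s_tr_t=r_{t-1}$, the coupling term becomes

$$|x_{t-1}+b(\xi_{<t})r_{t-1}|=r_{t-1}+b(\xi_{<t})x_{t-1}\qquad(x_{t-1}\in X_{t-1}).$$

This continues the induction. Up to a constant, the first-stage objective is therefore

$$2s_1x_1^2/r_1+(\bar b+c_1)x_1,$$

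where $\bar b$ has the sign of the root and $\beta_1/2\le|\bar b|\le3s_1$.

Its minimizer $-(\bar b+c_1)r_1/(4s_1)$ lies in $X_1$. Consider a decision that is not strictly on the same side of $-c_1r_1/(4s_1)$ as this minimizer. Its gap is at least

$$\frac{2s_1}{r_1}\Big(\frac{\beta_1r_1}{8s_1}\Big)^2=4\varepsilon .$$

An $\varepsilon$-optimal decision thus reveals the root sign.

We now bound the information obtained from one evaluation, under the unconditioned random assignment. An evaluation reveals one leaf sign. For a node $v$, let $p_v^\pm$ be the probability of the revealed signs in its subtree, given $b(v)=\pm1$. Put

$$z_v=\frac{p_v^+-p_v^-}{p_v^++p_v^-}.$$

If $v$ has depth $t-1$, conditional independence gives

$$\operatorname{artanh}z_v=\sum_{v'\text{ child of }v}\operatorname{artanh}(\beta_tz_{v'}).$$

Revealing a new leaf changes its value $z$ from zero to $\pm1$. Passing to the parent of a node of depth $t$ multiplies the change by at most $\beta_t/(1-\beta_t^2)$. The log-likelihood ratio of the root therefore changes by at most $2\rho$, where

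$$\rho=\prod_{t=1}^K\frac{\beta_t}{1-\beta_t^2}\le\frac12,\qquad\rho^2\le C\varepsilon s_1r_1=C\varepsilon\,s_1\cdots s_K .$$

This bound holds for either answer and for any earlier observations. The two conditional laws of the next answer consequently have relative entropy at most $2\rho(e^{2\rho}-1)\le8\rho^2$.

Suppose that the algorithm uses at most $W$ evaluations in expectation on every member of the family. Stop it if it requests more than $10W$. By Markov's inequality, it still identifies the root sign with probability at least $0.99\cdot0.8>3/4$. The two laws of its observations then have total variation distance at least $1/2$. Pinsker's inequality and the chain rule give $1/2\le80W\rho^2$. Hence

$$W\ge\frac{1}{C\varepsilon\,s_1\cdots s_K},$$

which proves the theorem. □

**Remark 3.** Replacing $u$ in (24) by a piecewise linear interpolant with error at most $\varepsilon$ changes every gap by at most $\varepsilon$. The lower bound therefore also holds for stochastic linear programs.

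## 6. Conclusions

For a fixed number of stages, we determined how the sampling complexity of Lipschitz convex stochastic programs depends on the tolerance and on small independent noise in the linear costs. Up to logarithms and polynomial factors in the dimension, it is

$$\min\{\varepsilon^{-2},\ (\varepsilon\,\sigma_1\cdots\sigma_K)^{-1}\}$$

in normalized units. One method attains this bound for all noise levels without knowing them.

The faster rate is an average over the first-stage cost, and it requires noise that is independent of the data process. We have not optimized the factor $(n\ell)^{21(K+1)}$, and we make no claim about numerical performance. The case in which each later-stage perturbation is drawn once and shared by all scenarios is not covered by our analysis.

## Appendix A

**Proof of Lemma 1.** Let $x^*\in X$ minimize $\Delta$, and put $E_*=x^*+(\eta/12)\mathbb B$. Then $E_*\subset2\mathbb B$, and $\Delta\le\eta/2$ on $E_*$. We first show by induction that every localizer contains $E_*$.

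A cut from Step 1 is valid. Indeed, $\langle p,x\rangle\le\|p\|^2$ on $2\mathbb B$, so $o+Au\in E_*$ implies $\langle z,u\rangle\le r$.

Consider a cut from Step 3. Throughout that step, $\mu\ge\eta$ and $|D(z)-\mu|\le\gamma\mu$. When the step ends, every $p\in P$ satisfies

$$D(p)\le(1+\theta^2)\frac{1+\gamma}{1-\gamma}\,D(z)\le(1+2\theta^2)D(z).$$

Choose $g\in\partial D(z)$. Since $D(0)=0$, we have $\langle g,z\rangle\ge D(z)>0$. The vector $\bar g=g/\langle g,z\rangle$ therefore satisfies $\langle\bar g,p\rangle\le1+2\theta^2$ on $P$. It follows that

$$1+\theta|\langle\bar g,u_j\rangle|\le(1+2\theta^2)\sqrt{1+\theta^2}\le1+3\theta^2 .$$

Hence $\|\bar g-z\|\le3\theta\sqrt n=1/(4n)$. If $o+Au\in E_*$, then $\|u\|\le1$ and $D(u/r)\le\eta/2<D(z)$. Thus $\langle\bar g,u\rangle\le r$, and so $\langle z,u\rangle\le1/(2n)$. This cut is valid too.

(a) Write $M(P)=\max_PD$, and let $M_0\ge0$ be its value for the set in Step 2. By convexity, $D\le M_0$ on $n^{-1/2}\mathbb B$. Subgradients of $D$ at zero therefore have norm at most $\sqrt nM_0$. Since $x^*=o+rAz^*$ with $\|z^*\|\le4n$,

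$$\Delta(o)\le4n^{3/2}M_0.\tag{A1}$$

If the procedure stops, then $M_0\le2\eta$, and (A1) gives $\Delta(o)\le s$.

In the coordinates $u$, the set in Step 4 lies in the standard shallow-cut ellipsoid. Its center is $-z/(2n+2)$, and its semiaxis along $z$ is $(2n+1)/(2n+2)$. For $n>1$, its other semiaxes are $\sqrt{(n^2-1/4)/(n^2-1)}$. Each cut therefore multiplies the volume by at most $e^{-1/(8(n+1))}$. Because $E_*$ is retained, there are at most $Cn^2\lambda$ cuts.

All test points lie in $2\mathbb B$, so $|D|\le24$ at them. Step 3 is therefore repeated at most $C\theta^{-2}\lambda\le Cn^3\lambda$ times per cut. Each operation $\mathrm{Max}$ makes at most $Cn\lambda$ comparisons. Multiplying these three bounds proves (a).

(b) Every tolerance $\tau$ used by $\mathrm{Max}(P)$ satisfies

$$\max\{M(P),\eta\}\le4\tau/\gamma.\tag{A2}$$

For $\tau=1$, this follows from $|D|\le24$. Otherwise the stopping test failed at $2\tau$, so $2\tau>\gamma\max\{M(P)-2\tau,\eta\}$, which implies (A2). In particular, $\tau\ge s/(Cn^5)$.

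For each set $P$ in Step 3,

$$M(P)\ge D(z)\ge\frac{1-\gamma}{1+\gamma}M_0\ge\frac12M_0 .$$

By (A1) and (A2), both points in any comparison have gap at most $9n^{3/2}M(P)\le Cn^5\tau$. □
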